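# A Short Proof of the Sample Complexity of Episodic Fixed-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann and Brunskill bounded the number of episodes in which their algorithm UCFH is not $\epsilon$-optimal by $\tilde O\big(\frac{H^2CSA}{\epsilon^2}\ln\frac1\delta\big)$, for MDPs with $S$ states, $A$ actions, horizon $H$ and at most $C$ successors per state-action pair. Their analysis, like those of later algorithms, obtains the factor $H^2$ by controlling variances of value functions. We give a short, self-contained proof that uses no such variances. Its main step applies the AM–GM inequality to the reciprocal of a martingale, and the same step proves their lower bound. One correction is needed: we run UCFH with a polynomially smaller failure tolerance, which affects only logarithmic factors. With the printed tolerance, we show that the guarantee fails for one of the update orders that the algorithm allows.

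## 1 Introduction and Motivation

Consider a clinic that gives each patient a course of $H$ treatments and revises its protocol between patients. How many patients receive a protocol that is more than $\epsilon$ worse than the best one? This number is the sample complexity of episodic fixed-horizon reinforcement learning. Dann and Brunskill [1] showed that it grows quadratically with $H$. Their main theorem is an upper bound for an optimistic algorithm called UCFH, and they complement it with a lower bound.

In this paper we give a simpler proof of the upper bound, for the same algorithm, all $\epsilon,\delta\in(0,1]$ and all $C$. The only concentration result it imports is the Chernoff–Hoeffding bound for Bernoulli variables. We also recover the lower bound in a few lines.

The original proof follows Lattimore and Hutter [2]. It sorts state-action pairs by importance and knownness, proves a martingale bound for each class, and runs a recursion through higher moments of the value function. Later analyses [3, 4] treat other algorithms and still go through variances.

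Our work builds on two known ideas. One is to compare entire trajectories in Hellinger distance [5–8]. The other is to charge $1/n$ rather than $1/\sqrt n$ for a pair observed $n$ times [4, 9]. We obtain what is needed from both in one elementary lemma. It shows that every suboptimal episode has a large expected charge, while the update rule of UCFH bounds the total charge deterministically.

## 2 Problem Setting and Notation

The setting is that of [1]. An MDP has $S$ states, $A$ actions, a horizon $H\ge2$, a fixed start state $s_1$, known rewards $r_t(s)\in[0,1]$ and an unknown stationary kernel $p$. (For $H=1$ all policies are optimal.) Each $p(\cdot|s,a)$ is supported on a known set $\mathcal S(s,a)$ of size at most $C$, where $2\le C\le S$.

In an episode with policy $\pi$, the agent takes $a_t=\pi_t(s_t)$ and observes $s_{t+1}\sim p(\cdot|s_t,a_t)$ for $t=1,\dots,H$. Let $R^\pi=\mathbb E\sum_{t=1}^Hr_t(s_t)$ and $R^*=\max_\pi R^\pi$. The episode is a *mistake* if $R^*-R^\pi>\epsilon$.

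**Notation.** The squared Hellinger distance is
$$d(q,\tilde q)=\sum_x\Big(\sqrt{q(x)}-\sqrt{\tilde q(x)}\Big)^2=2-2\sum_x\sqrt{q(x)\tilde q(x)}.$$
We write $\sigma(u)=\sqrt{u(1-u)}$, and $\mathrm{kl}$ for the relative entropy between Bernoulli laws. The symbol $\tilde O$ hides logarithmic factors, and inside it $\ln\frac1\delta$ is read as $\ln\frac e\delta$.

## 3 Upper PAC-Bound

We first recall the algorithm of [1]. Given an accuracy $\epsilon$ and a failure tolerance $\delta'$ in $(0,1]$, its parameters are
$$\ell=\log_2\frac{4S^2H^2}{\epsilon},\qquad L=\ln\frac{12SAC\ell}{\delta'},\qquad m=m_0\ln\frac{m_1}{\delta'},$$
$$m_0=512(\log_2\log_2H)^2(\ell+1)^2\frac{CH^2}{\epsilon^2},\qquad m_1=6SAC\ell^2,$$
$$n_{\min}=\frac{\epsilon m}{4SH},\qquad n_{\max}=SHm=2^\ell n_{\min}.$$
In [1], $L$ is written $\ln(6/\delta_1)$ and $n_{\min}$ is written $mw_{\min}$. For $H=2$ the printed $m$ is zero and the algorithm never updates, so in that case we read $\log_2\log_2H$ as $1$.

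> **UCFH$(\epsilon,\delta')$.** Each pair has a count $n(s,a)$ of samples used in its empirical distribution $\hat p(\cdot|s,a)$, and a number $v(s,a)$ of samples not yet used. Both start at $0$. The pair is *ready* if $n<n_{\max}$ and $v\ge\max\{n_{\min},n\}$. Repeat the following phase.
>
> 1. *Plan.* Set $\tilde V_{H+1}=0$ and $\tilde V_t(s)=r_t(s)+\max_a\max_q\sum_{s'}q(s')\tilde V_{t+1}(s')$. Here $q$ ranges over distributions on $\mathcal S(s,a)$ with each $q(s')$ in the convex hull of $\mathcal P(\hat p(s'|s,a),n(s,a))$. The maximizers define a policy $\pi$ and kernels $\tilde p_t$.
> 2. *Execute.* Run episodes with $\pi$ until some pair is ready at the end of an episode.
> 3. *Update.* For one ready pair, move its $v$ unused samples into $n$ and $\hat p$, and reset $v$ to $0$.

**Confidence sets.** For $n\le1$, $\mathcal P(\hat p,n)=[0,1]$. For $n\ge2$ it consists of the $u\in[0,1]$ with
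$$|\sigma(u)-\sigma(\hat p)|\le\sqrt{\frac{2L}{n-1}},\tag{1}$$
$$|u-\hat p|\le\min\bigg\{\sqrt{\frac L{2n}},\ \ \sigma(\hat p)\sqrt{\frac{2L}n}+\frac{7L}{3(n-1)}\bigg\}.\tag{2}$$
We call an episode *covered* if, when it starts, every true probability $p(s'|s,a)$ lies in its confidence set. We call it *final* if it ends a phase.

### 3.1 PAC Analysis

**Theorem 1.** *Let $0<\epsilon,\delta'\le1$. For any rule that selects among ready pairs, UCFH$(\epsilon,\delta')$ makes at most $9SAm$ mistakes with probability at least $1-SAHm\delta'$.*

*In particular, let $0<\delta\le1$ and $\delta'=\delta^2/\big(m_1(SAHm_0)^2\big)$. With probability at least $1-\delta$, the number of episodes with $R^*-R^\pi>\epsilon$ is at most*
$$18\,SAm_0\ln\frac{SAHm_0m_1}{\delta}=\tilde O\Big(\frac{H^2CSA}{\epsilon^2}\ln\frac1\delta\Big).$$

This is Theorem 1 of [1], except that [1] takes $\delta'=\delta$. The proof there applies fixed-sample inequalities once per update, although the sample size at an update is random. Appendix A shows that this matters: with $\delta'=\delta$, the guarantee is false for one admissible selection rule. We do not know whether some other rule rescues that choice.

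The smaller tolerance serves only to make all episodes covered. For $\delta'=\delta$, our proof still bounds the covered mistakes by $9SAm$ with probability $1-\delta/2$. The corresponding bound in [1] is $6SAm\log_2S\,\log_2(4SH^2/\epsilon)$.

**Similarities to other analyses.** As in [1, 2, 10], we use optimism and the doubling of counts. The differences from [1] are as follows.

- Lemma 4 replaces the value-difference expansion, the local variance bound, the Bellman equation for variances and the recursion over moments.
- One cost per episode replaces the weights, the importance and knownness classes, and their separate martingale bounds.
- Condition (1), which [1] uses to obtain the linear dependence on $C$, plays no part in bounding the error.

All proofs are given in full. The first three lemmas are routine facts about the algorithm.

**Lemma 1 (Counts).**

(a) *Each count takes at most $\ell+1$ values in $(0,n_{\max})$, and there are at most $SA(\ell+2)$ final episodes.*

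(b) *While a pair has count $n<n_{\max}$, it is visited at most $\max\{n_{\min},n\}$ times outside final episodes.*

(c) *No count exceeds $3SAHm$.*

*Proof.* The first update of a pair raises its count to at least $n_{\min}$, and each later one at least doubles it. Updates stop once the count reaches $2^\ell n_{\min}$, which gives (a). No pair is ready at the end of a non-final episode, which gives (b). By (a) and (b), an update adds at most $n_{\max}+HSA(\ell+2)$ to a count below $n_{\max}$. Since $\ell+2\le m$, this gives (c). ∎

**Lemma 2 (Coverage).** *With probability at least $1-SAHm\delta'/2$, all episodes are covered.*

*Proof.* Draw the successors of each pair in advance as an i.i.d. sequence. The Chernoff–Hoeffding bound [11, Theorem 1] says that the mean $\hat p$ of $n$ independent Bernoulli$(p)$ variables satisfies $\mathbb P(\mathrm{kl}(\hat p,p)>L/n)\le2e^{-L}$. A union bound over at most $SAC$ transitions and all $n\le3SAHm$ costs at most $SAHm\delta'/2$.

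It remains to show that $\mathrm{kl}(\hat p,p)\le x:=L/n$ implies (1) and (2) for $u=p$. We have
$$\mathrm{kl}(\hat p,u)=\int_{\hat p}^u\frac{w-\hat p}{\sigma(w)^2}\,dw,$$
so $\mathrm{kl}(\hat p,u)\le x$ for all $u$ between $\hat p$ and $p$. Relative entropy dominates $d$, because $-\ln y\ge2(1-\sqrt y)$. Hence, for these $u$,
$$|\sigma(u)-\sigma(\hat p)|\le\big|\sqrt u-\sqrt{\hat p}\big|+\big|\sqrt{1-u}-\sqrt{1-\hat p}\big|\le\sqrt{2x}.$$
This gives (1). It also shows that $\sigma\le\bar\sigma:=\min\{\frac12,\sigma(\hat p)+\sqrt{2x}\}$ between $\hat p$ and $p$. The integral then gives $|p-\hat p|\le\bar\sigma\sqrt{2x}$, which implies (2). ∎

**Lemma 3 (Width).** *In a covered episode, $d\big(p(\cdot|s,a),\tilde p_t(\cdot|s,a)\big)\le36CL/n(s,a)$ for all $s,a,t$.*

*Proof.* The claim is trivial for $n\le1$, reading $1/0$ as $\infty$. Let $n\ge2$ and $x=L/n$. Condition (2) defines an interval, so it holds for every $u$ in the convex hull of $\mathcal P(\hat p,n)$. With $z=|\sqrt u-\sqrt{\hat p}|$, it gives
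$$z\max\{z,\sqrt{\hat p}\}\le|u-\hat p|\le\sqrt{2x\hat p}+\tfrac{14}3x.$$
If $z>3\sqrt x$, dividing by the maximum gives $z\le(\sqrt2+\frac{14}9)\sqrt x<3\sqrt x$, a contradiction. So $\sqrt{p(s'|s,a)}$ and $\sqrt{\tilde p_t(s'|s,a)}$ differ by at most $6\sqrt x$. Square and sum over $s'\in\mathcal S(s,a)$. ∎

The next lemma is the source of the factor $H^2$. Its constants do not depend on the length of the sequence.

**Lemma 4 (Change of model).** *Let $x_1,\dots,x_T$ take values in a finite set, with $x_1$ fixed. Given $x_{1:t}$, let $x_{t+1}$ have law $q_t$ under $\mathbb P$ and law $\tilde q_t$ under $\tilde{\mathbb P}$. For every $G=G(x_{1:T})\in[0,1]$ and $0<\eta\le1$,*
$$\tilde{\mathbb E}G-\mathbb EG\le\eta+4\,\mathbb E\sum_{t<T}\min\Big\{1,\frac{d(q_t,\tilde q_t)}\eta\Big\}.$$

*Proof.* Let $W_t$ be the expectation of $G$ when $x_{1:t}$ is continued with the laws $\tilde q$, and put
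$$Y_t=2+\eta(W_1-W_t)\ge1.$$
Fix $x_{1:t}$ and view $y=Y_{t+1}/Y_t$ as a function of $x_{t+1}$. By the definition of $W_t$, its mean under $\tilde q_t$ is $1$. Summing the AM–GM inequality $\tilde q_ty+q_t/y\ge2\sqrt{q_t\tilde q_t}$ over $x_{t+1}$ gives $\mathbb E[Y_t/Y_{t+1}\mid x_{1:t}]\ge1-d(q_t,\tilde q_t)$. Since $Y_t,Y_{t+1}\ge1$ and $|Y_{t+1}-Y_t|\le\eta$, it follows that
$$\mathbb E\Big[\frac1{Y_t}-\frac1{Y_{t+1}}\,\Big|\,x_{1:t}\Big]\le\min\{\eta,\,d(q_t,\tilde q_t)\}.$$
The differences on the left telescope. With $z=\eta(\tilde{\mathbb E}G-G)$, their sum is
$$\frac12-\frac1{2+z}=\frac z4-\frac{z^2}{4(2+z)}\ge\frac{z-\eta^2}4.$$
Take expectations and multiply by $4/\eta$. ∎

**Proof of Theorem 1.** Let $b=72CHL/\epsilon$. The definitions give $\ell\ge6$ and $m\ge225(\ell+1)^2CH^2L/\epsilon^2$. Therefore
$$(\ell+2)H\le(\ell+1)b\le\frac{\epsilon m}{20H}.\tag{3}$$
Charge $\min\{1,b/n\}$ for each visit to a pair with count $n<n_{\max}$, and nothing for other visits. Let $X_e\in[0,H]$ be the cost of episode $e$, and let $\mathbb E_e$ denote expectation given the history before it.

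1. *A covered mistake is costly in expectation.* In a covered episode the true kernel is available to the planner, so backward induction gives $\tilde V_1(s_1)\ge R^*$. Also, $\tilde V_1(s_1)$ is the expected return of $\pi$ under $\tilde p$. Apply Lemma 4 to the states visited by $\pi$ under $p$ and under $\tilde p$, with $G=\frac1H\sum_tr_t(s_t)$ and $\eta=\frac\epsilon{2H}$. By Lemma 3,
$$R^*-R^\pi\le\frac\epsilon2+4H\,\mathbb E_e\sum_{t=1}^H\min\Big\{1,\frac b{n(s_t,a_t)}\Big\}\le\frac\epsilon2+\frac{4H^2b}{n_{\max}}+4H\,\mathbb E_eX_e.$$
By (3), $4H^2b/n_{\max}\le\epsilon/4$. So every covered mistake has $\mathbb E_eX_e\ge\epsilon/(16H)$.

2. *The total cost is bounded.* By Lemma 1, outside final episodes a pair costs at most $n_{\min}$ while its count is $0$, and at most $b$ for each of at most $\ell+1$ further counts. Each final episode costs at most $H$. By (3) and $S\ge2$,
$$\sum_eX_e\le SA\big(n_{\min}+(\ell+1)b+(\ell+2)H\big)\le\frac{\epsilon SAm}{4H}.$$

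3. *There are few covered mistakes.* Let $I_e$ indicate that episode $e$ is a covered mistake; this is determined before the episode starts. Put $N=\sum_eI_e$ and $\theta=\epsilon/(32H^2)$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, part 1 gives $\mathbb E_e\exp(\theta I_e-X_e/H)\le1$. Hence, for every $T$,
$$\mathbb E\exp\sum_{e\le T}(\theta I_e-X_e/H)\le1.$$
Part 2 says that $\sum_eX_e/H\le8\theta SAm$. Letting $T\to\infty$, we get $\mathbb E\exp(\theta N)\le\exp(8\theta SAm)$. Markov's inequality gives
$$\mathbb P(N>9SAm)\le\exp(-\theta SAm)\le\exp(-L)\le\delta'/2.$$

Together with Lemma 2, this proves the first claim. For the second, the chosen $\delta'$ gives $m=2m_0\ln(SAHm_0m_1/\delta)$. Since $\ln y\le\sqrt y$, it also gives $SAHm\delta'\le SAHm_0\sqrt{m_1\delta'}=\delta$. ∎

## 4 Lower PAC Bound

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $H\ge3$, $0<\epsilon\le(H-2)/64$ and $0<\delta\le1/16$. Suppose that, on every MDP of this size, an algorithm stops after a random number $\tau$ of episodes and returns a deterministic policy that is $\epsilon$-optimal with probability at least $1-\delta$. Then on some such MDP,*
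$$\mathbb E\tau\ge2^{-18}\,\frac{(H-2)^2(A-1)(S-3)}{\epsilon^2}.$$

This implies Theorem 2 of [1], whose parameter ranges are smaller and whose factor $\ln\frac4{\delta+e^{-4}/80}$ is below $10$. We use the hard MDPs of [1] and Assouad's averaging argument [12]. Lemma 4 takes the place of the bandit lower bound of [13].

*Proof.* Let $K=S-3$, $\Delta=16\epsilon/(H-2)\le\frac14$ and $I\in\{0,\dots,A-1\}^K$. The start state leads to a uniform state $i\in\{1,\dots,K\}$. There, action $a$ leads to an absorbing state of reward $1$ with probability $\frac12+\Delta$ if $a=0$, with probability $\frac12+2\Delta$ if $a=I_i\ne0$, and with probability $\frac12$ otherwise. The remaining mass goes to a second absorbing state. All other rewards are $0$.

Draw the $I_i$ independently, equal to $0$ with probability $\frac12$ and otherwise uniform on the nonzero actions. We may assume $\tau<\infty$ almost surely. Let $\hat a_i$ be the returned action in state $i$. Each $i$ with $\hat a_i\ne I_i$ loses at least $16\epsilon/K$, so
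$$\sum_i\mathbb P(\hat a_i\ne I_i)\le K/16+\delta K\le K/8.$$

Fix $i$ and $j\ne0$, and condition on the other coordinates of $I$ and on the algorithm's random seed. Let $N_{ij}$ count the plays of $j$ in $i$. The MDPs with $I_i=0$ and $I_i=j$ differ only at this pair, where $d(q,\tilde q)\le\sum(q-\tilde q)^2/q=16\Delta^2$. Apply Lemma 4 to the states of the first $T$ episodes, padded after stopping, with $\eta=\frac12$ and $G=\mathbb I\{\tau\le T,\ \hat a_i\ne0\}$. Removing the conditioning and letting $T\to\infty$ gives
$$\mathbb P(\hat a_i\ne0\mid I_i=j)-\mathbb P(\hat a_i\ne0\mid I_i=0)\le\tfrac12+128\Delta^2\,\mathbb E[N_{ij}\mid I_i=0]\le\tfrac12+256\Delta^2\,\mathbb EN_{ij}.$$
Averaged over $j$, the left side is at least $1-2\mathbb P(\hat a_i\ne I_i)$. Sum over $i$ and use $\sum_{i,j}N_{ij}\le\tau$ to get $K/4\le256\Delta^2\,\mathbb E\tau/(A-1)$. The bound thus holds on average over $I$, and so for some $I$. ∎

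## 5 Related Work on Fixed-Horizon Sample Complexity Bounds

**Variance-based bounds.** Up to logarithms, Dann et al. [3] prove the mistake bound $H^2SA/\epsilon^2+H^3S^2A/\epsilon$ for another algorithm. Lee and Oh [4] lower the second term to $HS^2A/\epsilon$ using a bonus proportional to $1/n$. Theirs is the simplest earlier proof of an $H^2$ mistake bound that we know. Their algorithm uses no variances, but their analysis does, through Freedman's inequality and several concentration events. Their bound improves on Theorem 1 for dense transitions, but does not imply it when $S\gg CH/\epsilon$.

Ménard et al. [9] use $1/n$ bonuses for reward-free exploration. They motivate them by the relative entropy between trajectory laws, and prove their bound with the Bellman equation for variances. Wang et al. [14] combine one-step Hellinger distances with variance bounds.

**Hellinger-based bounds.** The closest result to Lemma 4 is the sequential Hellinger inequality of Jayram [5]. In the form of Foster et al. [6, Lemma D.2], it reads $d(\mathbb P,\tilde{\mathbb P})\le7\,\mathbb E\sum_td(q_t,\tilde q_t)$. Hu and Ghuge [15] quote a version with constant $4$ due to Wu, whose proof we have not seen. Such inequalities are used to compare MDPs in [7, 8].

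Apart from the truncation at $1$, Lemma 4 follows from them up to constants, so we claim no novelty for the principle. Its AM–GM step is the easy half of the variational formula for Hellinger distance [16, Chapter 7]. What we have not found elsewhere is the direct proof through $1/Y_t$ and the resulting analysis of UCFH.

The direct proof makes the sequential inequality unnecessary and gives the truncation at no extra cost. The truncation matters. Without it, part 2 of our proof would charge the first $n_{\min}$ visits to each pair at a rate of order $H/\epsilon$, leaving a term of order $ACH^3/\epsilon^3$ in the bound.

**Lower bounds.** Domingues et al. [17] give direct change-of-measure proofs on a different family of MDPs. They obtain a full factor $\ln\frac1\delta$, which neither Theorem 2 nor its counterpart in [1] has.

## 6 Conclusion

Both bounds of Dann and Brunskill follow from one inequality about the reciprocal of a martingale. Applied to a single episode, it reduces the upper bound to counting visits. Applied to the whole interaction, it gives the lower bound. The factor $C$ that separates the two enters through Lemma 3, which asks for each entire transition distribution to be accurate. We leave open whether an equally short argument can remove it from the leading term.

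## Appendix A: Why the Failure Tolerance Is Reduced

This appendix is not used in the proofs above. It shows that Theorem 1 cannot hold with $\delta'=\delta$ for all selection rules.

**Proposition A.1.** *Fix $\epsilon=1$ and $\delta'\in(0,1]$. There are MDPs with $A=C=2$ and $S\to\infty$, and a rule for selecting among ready pairs, for which UCFH$(1,\delta')$ makes infinitely many mistakes with probability tending to $1$.*

*Proof.* Let $g$ be large and even, $k=g^3$ and $H=2gk$. Arrange $g$ sites in a cycle. Site $i$ has states $x_i,+_i,-_i,o_i$ with rewards $0,1,0,\frac12-\frac2k$. In $x_i$, the *gamble* leads to $+_i$ or $-_i$ with equal probability, and the other action leads to $o_i$. These three states lead to $x_{i+1}$. Episodes start in $x_1$, so each $x_i$ is visited $k$ times per episode. As $g\to\infty$,
$$L\asymp\ln g,\qquad e^{-L}\asymp\frac1{gL},\qquad n_{\min}=O(k\ln^4g).$$

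A gamble is played at every visit until its first update. Call it *unlucky* if its $n$ samples so far, with frequency $\hat p$ of $+_i$, satisfy $\hat p+\sqrt{L/(2n)}<\frac12-\frac2k$. If an unlucky gamble is updated, then by (2) it is never played again, and every later episode loses at least $2$.

The rule selects an unlucky ready gamble if there is one, and otherwise a ready pair of least site index. All gambles first become ready at the same time, before episode $\sqrt g$. At each selection in the first $g/2$ episodes, some gamble with $i\le g/2$ has not yet been updated. So in this period a gamble with $i>g/2$ keeps collecting samples unless it is selected as unlucky. It suffices to show that, with probability tending to $1$, one of these gambles is unlucky after some episode $j\in[\sqrt g,g/2]$.

Draw the outcomes of all gambles in advance. For one site, let $Z_j$ be the number of $-$ outcomes minus the number of $+$ outcomes among the first $jk$, divided by $\sqrt{jk}$. For $j\le g/2$, these samples are unlucky if $Z_j>\beta:=\sqrt{2L}+4/g$. Choose $J\asymp L^{5/3}$ integers in $[\sqrt g,g/2]$ with consecutive ratios at least $1+L^{-2/3}$. Below, $c$ denotes positive constants independent of $g$.

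By the Berry–Esseen theorem, $\mathbb P(Z_j>\beta)$ is within $O(k^{-1/2})$ of the standard Gaussian tail at $\beta$. It is therefore at least $ce^{-L}/\sqrt L$. For chosen integers $j<j'$, the variable $Z_j+Z_{j'}$ is a weighted sum of independent signs with variance $2+2\sqrt{j/j'}$. Hoeffding's inequality gives
$$\mathbb P(Z_j>\beta,\ Z_{j'}>\beta)\le\exp\Big(-\frac{\beta^2}{1+\sqrt{j/j'}}\Big)\le e^{-L-cL^{1/3}}.$$
By Bonferroni's inequality, some chosen $Z_j$ exceeds $\beta$ with probability at least
$$e^{-L}\big(cJ/\sqrt L-J^2e^{-cL^{1/3}}\big)\ge cL^{1/6}/g.$$
The $g/2$ sites with $i>g/2$ have independent outcomes. So this happens at one of them with probability at least $1-\exp(-cL^{1/6})$, which tends to $1$. ∎
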